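# The price of a plateau for shallow ReLU networks

Claude

*Autonomous unpublished manuscript*

### Exact exponents for weight decay and width

**Abstract.** We consider networks with one hidden layer which fit the label 1 on a ball of radius $\varepsilon$ in $\mathbb R^d$ and the label 0 outside the unit ball. Wojtowytsch showed that an exact fit requires a weight decay regularizer of order at least $(1-\varepsilon^2)^{-d/2}$. We determine the minimal regularizer for every dimension and every small error $\delta$, up to a power of $\min\{d,\log(1/\delta)\}$. It is $\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^{d/2}$ for an exact fit, but only $\sqrt d\,\delta^{-\kappa}$ when $d\ge\log^2(1/\delta)$, where
$$\kappa=\frac{4\arctan\varepsilon}{\pi-4\arctan\varepsilon}.$$
The error is measured uniformly, or in mean square for radial data with polynomial tails. For the mean square error, the minimal number of neurons in the second regime is $\delta^{-2-2\kappa}$ up to logarithms, with no restriction on the weights. Finally, we show that the one-sided constraint $f\ge1$ on the small ball has precisely the exponential rate $(1-\varepsilon^2)^{-d/2}$, which answers a question of Wojtowytsch.

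## 1. Introduction

The expressive power of a neural network is limited by the number of its neurons and by the size of its weights. For a given task in high dimension, one can sometimes decide whether these resources must be polynomially or exponentially large. It is rarely known how large they really have to be.

A task which is simple enough for a precise answer was introduced in [Woj24]: fit the label 1 on $B_\varepsilon(0)$ and the label 0 outside $B_1(0)$, with no labels in the annulus between them. By [Woj24, Theorem 3.2], an infinitely wide shallow ReLU network which does so exactly has weight decay regularizer at least
$$\varepsilon^2\sqrt d\,(1-\varepsilon^2)^{-\frac{d+1}2}\tag{1.1}$$
in large odd dimensions. In this article we find out how far this bound can be improved, in four respects.

1. **The exponential rate.** The true rate is $\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^{d/2}$, which exceeds that of (1.1) by the factor $(1+\varepsilon)^d$.

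2. **Accuracy and the curse of dimensionality.** We compute the rate for every error $\delta$. Exponential growth in $d$ occurs only if $\delta$ is exponentially small in $d$. At moderate accuracy, the regularizer follows the power law $\sqrt d\,\delta^{-\kappa}$.

3. **The number of neurons.** The bound (1.1) leaves room for narrow networks with very large weights, as noted in [Woj24, Section 5.3]. We rule these out and find the exact exponent of the width. For example, if $\varepsilon=\sqrt2-1$ and the dimension is large, then $\delta^{-4}$ neurons are necessary and sufficient, up to logarithms. For $\varepsilon=1/\sqrt3$, the answer is $\delta^{-6}$. One and the same network is nearly optimal for width and for weight decay.

4. **One-sided constraints.** It is asked in [Woj24, Section 7] whether the curse of dimensionality persists if one only requires $f\ge1$ on $B_\varepsilon(0)$. It does, and for this problem the exponential rate in (1.1) is sharp.

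We are not aware of an earlier determination of the exponents in (2) and (3).

Section 2 introduces the setting. The results are stated in Section 3, proved in Section 4 and applied in Section 5. Section 6 lists open problems. Four lemmas are proved in Appendix A.

### 1.1. Previous work

Bounds on the weight decay of radial bump functions go back to [OWSS20]. The work closest to ours is [Woj24], from which we take the problem and the reduction to one-dimensional profiles. There, exact fitting in odd dimension is reduced to the polynomial approximation of $\sqrt s$ on $[\varepsilon^2,1]$. The rate in item (1) can also be obtained by combining this reduction with Bernstein's classical theorem on analytic functions. The reduction relies on exact moment conditions and does not cover $\delta>0$. It was observed numerically in [PPW23] that a slight violation of the constraints can lower the norm of a bump considerably.

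Exponential lower bounds for shallow networks were proved for oscillating targets in [ES16, Dan17, BGO26], and for indicator functions of balls without a gap in [SS17, SL22]. In the other direction, [SES19] approximates Lipschitz radial functions uniformly on a ball with $\exp(O(\delta^{-9}\log(d/\delta)))$ neurons. Recent results for product distributions, including bounds on the logarithm of the worst-case width which match up to constant factors, are given in [ZR26].

Several of our tools are borrowed. Multiplying a network by a band-limited window is the idea of [ES16], and we combine it with an uncertainty estimate in the style of [DS89]. We remove restrictions on the weights through the inequality between trace, rank and Frobenius norm. This device underlies the Welch bound [Wel74] and has been applied to ridge functions before, see [ZR26, Section 2.2]. Hermite expansions are used for radial targets in [BGO26]. Our main step is a weighted extremal problem for entire functions, an unweighted relative of which is solved in [EY07]. In solving it we use the substitution $\sqrt{a^2-z^2}$, familiar from the Kaiser–Bessel window, and the rounding of a Riesz measure as in [Koo92, Chapter X].

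### 1.2. Notation

Throughout, $\varepsilon\in(0,1)$ is fixed, $d\ge3$, and
$$\tau=\log\frac1\varepsilon,\qquad n=\frac{d-1}2,\qquad L=\log\frac1\delta\in[1,\infty],\qquad k=2+\min\{n,L\}.$$
Positive constants $c,C$ may change from line to line. They depend only on $\varepsilon$ and on the density $p$ of Section 2. Since $k\ge3$, constant factors can be absorbed in $k^C$.

The vector $\nu$ is uniformly distributed on $S^{d-1}$ whenever it appears under an expectation. The spherical mean of $f$ is $\bar f(r)=\mathbb Ef(r\nu)$. We write $\hat u(\xi)=\int u(y)e^{-i\xi y}dy$ and $\operatorname{sinc}z=(\sin z)/z$. The unit ball of $\mathbb R^l$ has volume $\omega_l\le(2\pi e/l)^{l/2}$.

## 2. Weight decay and ridge profiles

Let $\sigma(z)=\max\{z,0\}$. The *Barron semi-norm* $[f]_{\mathcal B}$ is the infimum of $\|\mu\|_{TV}$ over all signed measures on $S^{d-1}\times\mathbb R$ such that
$$f(x)=f(0)+\int\big[\sigma(\nu^Tx-s)-\sigma(-s)\big]\,d\mu_{(\nu,s)}.\tag{2.1}$$
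It is the infinite width version of the weight decay regularizer $\frac12\sum_i(a_i^2+|w_i|^2)$ of a network $c+\sum_ia_i\sigma(w_i^Tx+b_i)$, see [Woj24, Section 2]. After an optimal rescaling of each neuron, this regularizer equals $\sum_i|a_i||w_i|$.

For an even function $g$ on $\mathbb R$, set
$$\mathcal Sg(r)=\mathbb E\,g\big(\sqrt d\,r\nu_1\big).$$
We call $g$ a *profile* of $f$ if $\bar f=\mathcal Sg$. Two classes of functions will be relevant.

**Barron functions.** Choose $\mu$ in (2.1) with $\|\mu\|_{TV}\le2[f]_{\mathcal B}$. Then $f$ has the profile
$$g(t)=f(0)+\int\Big[\tfrac12\sigma\big(t/\sqrt d-s\big)+\tfrac12\sigma\big(-t/\sqrt d-s\big)-\sigma(-s)\Big]d\mu .$$
The integrand is $\frac1{2\sqrt d}$-Lipschitz in $t$, and $\mathbb E\sqrt d\,|\nu_1|\le1$. Therefore
$$[\bar f]_{Lip}\le[g]_{Lip}\le[f]_{\mathcal B}/\sqrt d.\tag{2.2}$$

**Sums of ridge functions.** Let
$$f(x)=\sum_{j=1}^mg_j\big(\sqrt d\,\theta_j^Tx\big),\qquad|\theta_j|=1,\tag{2.3}$$
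where the $g_j$ are Borel functions, each bounded in modulus by some polynomial. No bound on these polynomials is imposed. This class contains all shallow networks with $m$ neurons and any of the usual activation functions. A profile of $f$ is
$$g(t)=\frac12\sum_{j=1}^m\big[g_j(t)+g_j(-t)\big].\tag{2.4}$$

**The data.** Fix a probability density $p$ on $(0,\varepsilon)\cup(1,\infty)$, independent of $d$. We assume that for some $c_0>0$ and some integer $A\ge4$,
$$\int r^2p(r)\,dr<\infty\qquad\text{and}\qquad p(r)\ge c_0\min\{r,1/r\}^A\quad\text{on }(0,\varepsilon)\cup(1,\infty).\tag{2.5}$$
Let $\mathbb P_d$ be the radially symmetric distribution on $\mathbb R^d$ under which $|x|$ has density $p$. The target function is $f^*=1_{B_\varepsilon(0)}$. We say that $f$ *has error at most $\delta$* if $\|f-f^*\|_{L^2(\mathbb P_d)}\le\delta$, and we define
$$\mathcal N_d(\delta)=\inf\big\{[f]_{\mathcal B}: f\text{ has error at most }\delta\big\},$$
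$$\mathcal W_d(\delta)=\min\big\{m:\text{ some }f\text{ as in (2.3) has error at most }\delta\big\}.$$
Barron functions are continuous, so $\mathcal N_d(0)$ is the minimum studied in [Woj24, Theorem 3.2].

## 3. Statements of Main Results

Both quantities are governed by one rate function. For $b\in(0,\infty]$, put
$$Q(\xi)=\int_0^{|\xi|}\arctan\frac ns\,ds,\qquad Q_b(\xi)=Q\big(\min\{|\xi|,b\}\big),$$
$$\Psi_n(b)=\max_{a\ge0}\left\{\frac2\pi\int_0^{\pi/2}Q_b\Big(\frac a{\sin\theta}\Big)d\theta-\tau a\right\}.\tag{3.1}$$
We define
$$\Phi=\Phi(n,L)=\Psi_n(b),\qquad\text{where }b\text{ solves }\quad Q(b)-\Psi_n(b)=L.\tag{3.2}$$
If $L=\infty$, we take $b=\infty$. Lemma 4.1 below shows that $\Phi$ is well defined.

**Theorem 3.1.** *There exist $C,\delta_0>0$ such that for all $d\ge3$ and $0\le\delta\le\delta_0$,*
$$k^{-C}\sqrt d\;e^{\Phi}\le\mathcal N_d(\delta)\le k^C\sqrt d\;e^{\Phi}.$$
*The upper bound is achieved by a radial function which satisfies $|f-f^*|\le\delta$ everywhere on $\{|x|<\varepsilon\}\cup\{|x|\ge1\}$.*

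In particular, the same bounds hold if the error is measured uniformly.

**Theorem 3.2.** *There exist $C,\delta_0>0$ such that for all $d\ge3$ and $0<\delta\le\delta_0$,*
$$k^{-C}\Big(\frac{e^\Phi}\delta\Big)^{2-C/d}\le\mathcal W_d(\delta)\le k^C\Big(\frac{e^\Phi}\delta\Big)^2.$$
*The upper bound is achieved by a ReLU network whose weight decay regularizer is at most $k^C\sqrt d\,e^\Phi$. If $\delta\ge e^{-d}$, the term $C/d$ can be omitted.*

The rate function is elementary at both ends of the range of accuracies.

**Corollary 3.3.** *Let $\delta\le\delta_0$ and $\kappa=\frac{4\arctan\varepsilon}{\pi-4\arctan\varepsilon}$.*

1. *If $d\ge L^2$, then*
$$L^{-C}\le\frac{\mathcal N_d(\delta)}{\sqrt d\,\delta^{-\kappa}}\le L^C,\qquad L^{-C}\le\frac{\mathcal W_d(\delta)}{\delta^{-2-2\kappa}}\le L^C.$$
*The upper bounds hold for all $d\ge3$.*
2. *We have*
$$d^{-C}\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{d/2}\le\mathcal N_d(0)\le d^C\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{d/2}.$$
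*Moreover, $\mathcal N_d(\delta)^{2/d}\to\frac{1+\varepsilon}{1-\varepsilon}$ whenever $d\to\infty$ and $L/d\to\infty$.*
3. *In all cases $c\min\{d,L\}\le\Phi\le C\min\{d,L\}$.*

Our last result concerns the one-sided problem.

**Theorem 3.4.** *Let $\mathcal N_d^+$ be the infimum of $[f]_{\mathcal B}$ over all $f$ with $f\ge1$ on $B_\varepsilon(0)$ and $f\equiv0$ outside $B_1(0)$. Then*
$$c\,d^{-1/2}(1-\varepsilon^2)^{-d/2}\le\mathcal N_d^+\le C\,d^2(1-\varepsilon^2)^{-d/2}\qquad\text{for all }d\ge3.$$

## 4. Proofs of the Main Results

We first state four lemmas, whose proofs can be found in Appendix A. In the first, $n$ and $L$ may be arbitrary positive numbers.

**Lemma 4.1.** *The function $\Phi$ is well defined, positive, non-decreasing in both arguments and positively one-homogeneous. Furthermore:*

1. *For $0<L'\le L<\infty$,*
$$\kappa L-CL^2/n\le\Phi(n,L)\le\kappa L,\qquad\Phi(n,L)-\Phi(n,L')\le\kappa(L-L').$$
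2. *$\Phi(n,\infty)=\lim_{L\to\infty}\Phi(n,L)=n\log\frac{1+\varepsilon}{1-\varepsilon}$.*
3. *For $b$ as in (3.2), the maximizer $a$ in (3.1) lies in $(0,b)$, and*
$$\frac2\pi\int_0^\infty Q_b'(a\cosh u)\,du=\tau,\qquad a\le Ck,\qquad 0\le Q_b'(s)\le\min\Big\{\frac\pi2,\frac{Ck}s\Big\}\quad(s>0).$$

We will work in the logarithmic variable $y$ given by $r^2=\varepsilon e^y$. The annulus without labels then becomes the interval $[-\tau,\tau]$. If
$$G(y)=g\big(\sqrt\varepsilon\,e^{y/2}\big),\qquad F(y)=\mathcal Sg\big(\sqrt\varepsilon\,e^{y/2}\big),\qquad Y=\log(d\nu_1^2),\tag{4.1}$$
then $F(y)=\mathbb E\,G(y+Y)$. Thus $\mathcal S$ is a convolution, and the next lemma describes its multiplier.

**Lemma 4.2.** *The function $M(s)=\mathbb Ee^{sY}$ is holomorphic and has no zeros in $\{\operatorname{Re}s>-1/2\}$. For $-3/8\le\alpha\le A$ and $\xi\in\mathbb R$,*
$$\big|\log|M(\alpha+i\xi)|+Q(\xi)\big|\le C\log(2+\xi^2).$$

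The main tool is the following extremal problem. Here $b$ and $\Phi$ are as in (3.2), and $n,L\ge1$.

**Lemma 4.3.** *For every $K\in\mathbb N$ there exists $C=C(\varepsilon,K)$ with the following properties.*

1. *Let $E$ be an even entire function of exponential type at most $\tau$ such that $|E(\xi)|\le(1+\xi^2)^Ke^{-Q_b(\xi)}$ on $\mathbb R$. Then $|E(i\eta)|\le k^Ce^{-\Phi}$ for all $\eta\in[-K,K]$.*
2. *There is an even entire function $E$ of exponential type at most $\tau$, real on $\mathbb R$, such that $E(0)=1$ and*
$$|E(\xi+i\eta)|\le k^C(1+\xi^2)^{-K}e^{\Phi-Q_b(\xi)}\qquad\text{for }\xi\in\mathbb R,\ |\eta|\le1.$$

The lower bounds for weight decay and for width will both follow from a lower bound for the weak norm
$$\|g\|_A^2=\int_0^\infty g(t)^2(1+t)^{-A}\,dt .$$
The last lemma controls this norm by the width and by the values of the network outside the unit ball.

**Lemma 4.4.** *If $f$ and $g$ are as in (2.3) and (2.4), then*
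$$\|g\|_A^2\le C\,m^{1+\frac{A^2}{d-1}}\int_1^\infty\overline{f^2}(r)\,r^{-A}\,dr.$$

### Proof of Theorem 3.1

In the first two steps we prove that for $\delta\le\delta_0$ and even $g$ with $\|g\|_A<\infty$,
$$\int\big|\mathcal Sg-1_{(0,\varepsilon)}\big|^2p\,dr\le\delta^2\qquad\Longrightarrow\qquad\|g\|_A\ge k^{-C}e^\Phi.\tag{4.2}$$

**Step 1. Fourier decay.** Let $F,G$ be as in (4.1). Set $B=A+1$ and $\psi(y)=\cosh^{-2B}(y/2)$. We claim that for $\varphi\in\{\psi,\psi'\}$,
$$|\widehat{\varphi F}(\xi)|\le C\|g\|_A(1+\xi^2)^Ce^{-Q(\xi)}.\tag{4.3}$$

Write $G_1=G1_{y<0}$ and $G_2=G1_{y\ge0}$, and put $\alpha_1=-3/8$ and $\alpha_2=A$. By the Cauchy–Schwarz inequality,
$$\int|G_1|e^{-\alpha_1y}dy=C\int_0^{\sqrt\varepsilon}|g|\,t^{-1/4}dt\le C\|g\|_A,$$
$$\int|G_2|e^{-\alpha_2y}dy=C\int_{\sqrt\varepsilon}^\infty|g|\,t^{-2A-1}dt\le C\|g\|_A.$$
Let $F_j=\mathbb E\,G_j(\cdot+Y)$. By Fubini's theorem, $e^{-\alpha_jy}F_j$ is integrable, and its Fourier transform is $M(\alpha_j+i\xi)$ times that of $e^{-\alpha_jy}G_j$. By Lemma 4.2, it is bounded by the right hand side of (4.3).

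The function $e^{\alpha_jy}\varphi$ is holomorphic and decays exponentially in the strip $|\operatorname{Im}y|\le2$. Its Fourier transform is therefore $O(e^{-2|\xi|})$. Since $Q$ is $\frac\pi2$-Lipschitz and $\frac\pi2<2$, convolution with $e^{-2|\xi|}$ preserves the right hand side of (4.3) up to a constant factor. The claim follows from
$$\varphi F=\sum_{j=1}^2(e^{\alpha_jy}\varphi)(e^{-\alpha_jy}F_j).$$

**Step 2. Passing to an entire function.** Let $D=(F-1_{y<0})1_{|y|>\tau}$ be the error. By (2.5), $p(r)\,dr\ge c\,e^{-B|y|/2}dy$ for $|y|>\tau$. The Cauchy–Schwarz inequality gives
$$\int|D|\,(\psi+|\psi'|)\,dy\le C\delta.\tag{4.4}$$
The function $F_0=F-D$ equals 1 for $y<-\tau$ and 0 for $y>\tau$. Hence the distribution
$$u=\psi F_0'=(\psi F_0)'-\psi'F_0$$
is supported in $[-\tau,\tau]$. It follows that $E(z)=\frac12(\hat u(z)+\hat u(-z))$ is an even entire function of type at most $\tau$. By (4.3) and (4.4), there is an integer $K\ge B$, independent of $d$ and $\delta$, such that
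$$|E(\xi)|\le C(1+\xi^2)^K\big(\|g\|_Ae^{-Q(\xi)}+\delta\big)\qquad(\xi\in\mathbb R).\tag{4.5}$$
We expand $1/\psi=\sum_{|j|\le B}c_je^{jy}$, where $c_j=c_{-j}\ge0$ and $\sum_jc_j=1$. Then
$$\sum_{|j|\le B}c_jE(ij)=\langle u,1/\psi\rangle=\langle F_0',1\rangle=-1,$$
so $|E(ij)|\ge1$ for some $|j|\le K$.

If $\delta=0$, then (4.2) follows from Lemma 4.3(1). Otherwise, let $1\le L'\le L$, and let $b',\Phi'$ correspond to $L'$ in (3.2). We have $Q_{b'}\le Q$ and $Q_{b'}\le Q(b')=\Phi'+L'$. Thus (4.5) implies
$$|E(\xi)|\le C\big(\|g\|_A+\delta e^{\Phi'+L'}\big)(1+\xi^2)^Ke^{-Q_{b'}(\xi)}.$$
Lemma 4.3(1) for the parameters $(n,L')$ yields
$$1\le k^{C_1}\big(\|g\|_Ae^{-\Phi'}+\delta e^{L'}\big),$$
with $C_1$ independent of $L'$. Choose $L'=L-C_1\log k-\log2$. Since $k\le2+L$, this is at least 1 if $\delta_0$ is small. We obtain $\|g\|_A\ge\frac12k^{-C_1}e^{\Phi'}$, and $\Phi'\ge\Phi-C\log k$ by Lemma 4.1(1). This proves (4.2).

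**Step 3. The lower bound.** Let $f$ be a Barron function with error at most $\delta$. Let $g$ be the profile in (2.2), and put $\ell=[f]_{\mathcal B}/\sqrt d$. By Jensen's inequality, $g$ satisfies the hypothesis of (4.2).

If $\delta_0$ is small, there are $r_1\in(0,\varepsilon)$ and $r_2\in(1,2)$ such that $\bar f(r_1)\ge3/4$ and $|\bar f(r_2)|\le1/4$. By (2.2), $\ell\ge1/4$ and
$$|g(0)|=|\bar f(0)|\le1/4+2\ell\le3\ell.$$
Therefore $|g(t)|\le\ell(3+|t|)$. Since $A\ge4$, we get $\|g\|_A\le C\ell$, and the lower bound follows from (4.2).

**Step 4. Construction of a profile.** Take $E$ from Lemma 4.3(2) with a large fixed $K$. Set
$$\chi(z)=\frac{\cosh^2b}{\cosh^2b+\sinh^2z}=\frac{\cosh^2b}{\cosh(z-b)\cosh(z+b)},$$
or $\chi\equiv1$ if $b=\infty$. For $|\eta|\le1$ we have $|\cosh(\xi+i\eta)|\ge\cos(1)\cosh\xi$. For finite $b$, the two expressions for $\chi$ therefore show that
$$|\chi(\xi+i\eta)|\le Ce^{-2(|\xi|-b)_+},\qquad0\le\frac{1-\chi(\xi)}{|\xi|}\le Ce^{-2(b-|\xi|)_+}.\tag{4.6}$$

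Define $w$ by $\hat w(z)=E(z)\chi(z)/M(iz)$. Since $\hat w(-\xi)=\overline{\hat w(\xi)}$, the function $w$ is real. We have $Q(\xi)-Q_b(\xi)\le\frac\pi2(|\xi|-b)_+$. If $K$ is large enough, Lemma 4.2 and (4.6) give
$$|\hat w(\xi+i\eta)|\le k^Ce^\Phi(1+\xi^2)^{-2}\qquad\text{for }-1\le\eta\le3/8 .$$
Shifting the contour in the Fourier inversion formula to the two edges of this strip, we find that
$$|w(y)|+|w'(y)|\le k^Ce^\Phi\min\{e^y,e^{-3y/8}\}.\tag{4.7}$$

Let $G(y)=\int_y^\infty w$ and $g(t)=G(\log(t^2/\varepsilon))$, with $g(0)=\hat w(0)=1$. For $t>0$ and $y=\log(t^2/\varepsilon)$,
$$g'(t)=-\frac{2w(y)}t,\qquad g''(t)=\frac{2w(y)-4w'(y)}{t^2}.$$
By (4.7), $g'(0+)=0$ and $|g''(t)|\le k^Ce^\Phi\min\{1,t^{-2}\}$. Taylor's formula and the symmetry of $\nu$ show that
$$f(x):=\mathcal Sg(|x|)=1+2\int_0^\infty g''(s)\,\mathbb E\,\sigma\big(\sqrt d\,\nu^Tx-s\big)\,ds.\tag{4.8}$$
Consequently
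$$[f]_{\mathcal B}\le\sqrt d\,S,\qquad\text{where }S:=2\int_0^\infty|g''|\,ds\le k^Ce^\Phi.\tag{4.9}$$

**Step 5. The error.** By the Paley–Wiener theorem, $E=\hat u_0$ for a continuous function $u_0$ supported in $[-\tau,\tau]$ with $\int u_0=1$. Thus $F_0(y)=\int_y^\infty u_0$ equals 1 for $y\le-\tau$ and 0 for $y\ge\tau$.

The function $F=\mathbb E\,G(\cdot+Y)$ vanishes at $+\infty$, and $-F'$ has Fourier transform $M(i\xi)\hat w(\xi)=E\chi$. If $L=\infty$, then $F=F_0$ and the proof is complete. Otherwise
$$F(y)-F_0(y)=\frac1{2\pi}\int E(\xi)\,\frac{1-\chi(\xi)}{i\xi}\,e^{i\xi y}\,d\xi,$$
because both sides have the same derivative and vanish at $+\infty$. By (3.2),
$$\Phi-Q_b(\xi)\le-L+\tfrac\pi2(b-|\xi|)_+.$$
Together with (4.6), this gives $\|F-F_0\|_\infty\le k^{C_2}e^{-L}$.

We now carry out the construction with $L+C_3\log k$ in place of $L$. This replaces $k$ by at most $(1+C_3)k$, so the error is at most $\delta/2$ if $C_3$ is large. By Lemma 4.1(1), $\Phi$ increases by at most $\kappa C_3\log k$, so (4.9) remains true with a larger $C$. ∎

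### Proof of Theorem 3.2

**Step 1. The lower bound.** Let $f$ be as in (2.3) with error at most $\delta$, and let $g$ be as in (2.4). By (2.5), the integral in Lemma 4.4 is at most $\delta^2/c_0$. In particular $\|g\|_A$ is finite, and by Jensen's inequality $g$ satisfies the hypothesis of (4.2). Hence
$$k^{-C}e^{2\Phi}\le\|g\|_A^2\le C\,m^{1+\frac{A^2}{d-1}}\delta^2.$$
The lower bound follows since $e^\Phi/\delta\ge1$ and $(1+t)^{-1}\ge1-t$. If $L\le d$, then $(e^\Phi/\delta)^{1/d}\le e^{1+\kappa}$ by Lemma 4.1(1), so the term $C/d$ only affects the constant.

**Step 2. The upper bound.** We apply Maurey's sampling argument, as in [Woj24, Proposition 2.6], to the function (4.8) with error at most $\delta/2$. Draw independent uniform directions $\theta_i$ and independent biases $s_i>0$ with density $2|g''|/S$. Set
$$f_m(x)=1+\frac Sm\sum_{i=1}^m\operatorname{sign}(g''(s_i))\,\sigma\big(\sqrt d\,\theta_i^Tx-s_i\big).$$
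Then $\mathbb Ef_m=f$. Since $s_i>0$, we have $\mathbb E\,\sigma(\sqrt d\,\theta_i^Tx-s_i)^2\le|x|^2$. Therefore
$$\mathbb E\|f_m-f\|^2_{L^2(\mathbb P_d)}\le\frac{S^2}m\int r^2p\,dr .$$
For $m=\lceil CS^2/\delta^2\rceil$, some realization has error at most $\delta$. After rescaling the neurons, its regularizer is $\sqrt d\,S$. We conclude by (4.9). ∎

### Proof of Corollary 3.3

We may assume that $\delta_0\le e^{-2}$, so that $k\le L^2$. By Lemma 4.1(1), $\Phi\le\kappa L$ always, and $\Phi\ge\kappa L-C$ if $d\ge L^2$. This gives the first claim. The second follows from $\Phi(n,L)=n\,\Phi(1,L/n)$ and Lemma 4.1(2). For the third, monotonicity and homogeneity give
$$\min\{n,L\}\,\Phi(1,1)\le\Phi(n,L)\le\min\{\kappa L,\ n\,\Phi(1,\infty)\}.\qquad∎$$

### Proof of Theorem 3.4

Restriction to a subspace preserves the constraints and does not increase the semi-norm. Hence $\mathcal N_d^+$ is non-decreasing in $d$, and we may assume that $d=2n+1$ is odd.

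**Step 1. The upper bound.** The function $(1-|x|^2)_+^{(d+5)/2}$ has semi-norm at most $2d(d+5)$ by [OWSS20, Example 3], see also [Woj24, Example 2.2]. It becomes admissible after division by $(1-\varepsilon^2)^{(d+5)/2}$.

**Step 2. The lower bound.** We show that every Barron function which vanishes outside $B_1(0)$ satisfies
$$|\bar f(r)|\le2\sqrt{n/r}\,(1-r^2)^{n-1}\,[f]_{\mathcal B}\qquad(0<r<1).\tag{4.10}$$
The lower bound is the case $r=\varepsilon$.

Let $g$ be as in (2.2). In this proof only, we write $F(t)=\bar f(\sqrt t)$ and $G(t)=g(\sqrt{d\cdot t})$. Then $F(t)=\mathbb E\,G(t\nu_1^2)$. Since $\nu_1^2$ has the Beta$(\frac12,n)$ distribution,
$$t^{n-1/2}F(t)=\text{const}\cdot\int_0^t(t-s)^{n-1}s^{-1/2}G(s)\,ds.$$
Differentiating $n$ times shows that $G\equiv0$ on $[1,\infty)$. By (2.2), it follows that $|G|\le[f]_{\mathcal B}$.

On the line $\operatorname{Re}s=-1/4$, the Mellin transforms $\tilde F(s)=\int_0^\infty F(t)\,t^{-s-1}dt$ and $\tilde G(s)$ satisfy
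$$\tilde F(s)=\tilde G(s)\,\mathbb E|\nu_1|^{2s}=\tilde G(s)\prod_{j=0}^{n-1}\frac{j+1/2}{s+j+1/2}.$$
On this line $|s+j+1/2|=|s-j|$. Hence
$$\big|s(s-1)\cdots(s-n+1)\tilde F(s)\big|=\frac{\Gamma(n+1/2)}{\sqrt\pi}\,|\tilde G(s)|\le\sqrt n\,(n-1)!\,|\tilde G(s)|.$$
The expression on the left is the modulus of the Mellin transform of $t^nF^{(n)}$. By Plancherel's theorem, $F\in H^n_{loc}(0,\infty)$ and
$$\|t^nF^{(n)}\|_{L^2(t^{-1/2}dt)}\le\sqrt n\,(n-1)!\,\|G\|_{L^2(t^{-1/2}dt)}\le\sqrt{2n}\,(n-1)!\,[f]_{\mathcal B}.$$
For $r^2\le t\le1$ we have $t-r^2\le t(1-r^2)$. Since $F$ vanishes on $[1,\infty)$, Taylor's formula at $t=1$ gives
$$|F(r^2)|\le\frac{(1-r^2)^{n-1}}{(n-1)!}\int_{r^2}^1|t^nF^{(n)}(t)|\,\frac{dt}t.$$
Now (4.10) follows from the Cauchy–Schwarz inequality and $\int_{r^2}^1t^{-3/2}dt\le2/r$. ∎

## 5. Applications

### 5.1. The regularized risk

Consider the minimal population risk with weight decay penalty $\lambda$,
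$$\mathcal R_d(\lambda)=\inf_f\Big\{\|f-f^*\|^2_{L^2(\mathbb P_d)}+\lambda[f]_{\mathcal B}\Big\}.$$
Assume that $t=\lambda\sqrt d$ is small and that $d\ge\log^2(1/t)$. Then
$$\log^{-C}(1/t)\le\frac{\mathcal R_d(\lambda)}{t^{2/(2+\kappa)}}\le\log^C(1/t).$$
To see this, let $\delta=t^{1/(2+\kappa)}$. A competitor either has error larger than $\delta$ or semi-norm at least $\mathcal N_d(\delta)$. Therefore
$$\min\{\delta^2,\lambda\mathcal N_d(\delta)\}\le\mathcal R_d(\lambda)\le\delta^2+\lambda\mathcal N_d(\delta),$$
and Corollary 3.3(1) applies. As $\varepsilon$ ranges over $(0,1)$, the exponent $2/(2+\kappa)$ takes every value in $(0,1)$.

### 5.2. Depth separation

With two hidden layers, $O(\log(1/\delta))$ neurons achieve error $\delta$ in every dimension. Let $Z_i$ be independent standard Gaussian vectors, and set
$$h(x)=\frac{\sqrt{\pi/2}}m\sum_{i=1}^m|Z_i^Tx|,\qquad\eta=\frac{1-\varepsilon}3.$$
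For each $x$, Gaussian concentration shows that $\big|h(x)-|x|\big|\le\eta|x|$ with probability at least $1-2e^{-m\eta^2/\pi}$. Compose $h$ with the ramp which falls from 1 at $(1+\eta)\varepsilon$ to 0 at $1-\eta$. The resulting ReLU network has hidden layers of widths $2m$ and $2$, and its expected squared error is at most $2e^{-m\eta^2/\pi}$.

By Corollary 3.3, one hidden layer requires $\delta^{-2-2\kappa}$ neurons in high dimension, up to logarithms. The separation of [Woj24, Section 5.3] thus has a counterpart for the number of neurons alone. The shallow width is exponential in $d$ when $\delta$ is exponentially small in $d$, and it stays bounded when $\delta$ is fixed.

## 6. Conclusion and Open Problems

We have found the rate at which the cost of a plateau grows with dimension and accuracy. Up to powers of $k$, and for $\delta\ge e^{-d}$, sampling neurons from a network of nearly minimal weight decay produces a network of minimal width. Larger weights or a different activation function do not help. The following questions are not settled here.

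**What are the lower order factors?** We have not tracked the power of $k$ or its dependence on $\varepsilon$. Our results therefore do not cover radii which tend to 0 or 1 as $d$ grows.

**What happens for bounded data?** The upper bounds only need a finite second moment, but the lower bounds for $\delta>0$ use the polynomial tails in (2.5). If the label 0 is only imposed on a shell $1\le|x|\le R$, we expect a smaller exponent which depends on $R$.

**How many neurons are needed for a uniform fit?** The lower bound of Theorem 3.2 applies to the uniform error as well. In addition, at least $d$ neurons are needed, since a narrower network is constant along a line through the origin. We do not know whether the two lower bounds multiply.

## References

[BGO26] C. Bortolotto, F. Ganacim and R. I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800.

[Boa54] R. P. Boas. *Entire Functions*. Academic Press, 1954.

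[Dan17] A. Daniely. Depth separation for neural networks. *COLT*, 2017.

[DS89] D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* 49, 1989.

[ES16] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

[EY07] A. Eremenko and P. Yuditskii. Uniform approximation of sgn $x$ by polynomials and entire functions. *J. Anal. Math.* 101, 2007.

[HK76] W. K. Hayman and P. B. Kennedy. *Subharmonic Functions*, Vol. I. Academic Press, 1976.

[Koo92] P. Koosis. *The Logarithmic Integral II*. Cambridge University Press, 1992.

[OWSS20] G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. *ICLR*, 2020.

[PPW23] J. Park, I. Pelakh and S. Wojtowytsch. Minimum norm interpolation by perceptra: Explicit regularization and implicit bias. *NeurIPS*, 2023.

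[SES19] I. Safran, R. Eldan and O. Shamir. Depth separations in neural networks: What is actually being separated? *COLT*, 2019.

[SL22] I. Safran and J. D. Lee. Optimization-based separations for neural networks. *COLT*, 2022.

[SS17] I. Safran and O. Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. *ICML*, 2017.

[Wel74] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20, 1974.

[Woj24] S. Wojtowytsch. Optimal bump functions for shallow ReLU networks: Weight decay, depth separation, curse of dimensionality. *J. Mach. Learn. Res.* 25(27), 2024. Statement numbers refer to arXiv:2209.01173.

[ZR26] Z. Zhu and J. Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.

## Appendix A. Postponed proofs

### Proof of Lemma 4.1

**Step 1. The maximizer.** Let $I(a)=\frac2\pi\int_0^{\pi/2}Q_b(a/\sin\theta)\,d\theta$. This is finite because $Q$ grows logarithmically, and $I(0)=0$. Differentiating and substituting $1/\sin\theta=\cosh u$, we get
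$$I'(a)=\frac2\pi\int_0^\infty Q_b'(a\cosh u)\,du,\qquad Q_b'(s)=1_{s<b}\arctan\frac ns .$$
On $(0,b)$, the function $I'$ decreases continuously and strictly from $\infty$ to 0, and it vanishes for $a\ge b$. So (3.1) has a unique maximizer $a\in(0,b)$, given by $I'(a)=\tau$. Moreover $\Psi_n(b)>0$, and both $a$ and $\Psi_n(b)$ are non-decreasing in $b$.

**Step 2. Definition and monotonicity.** In terms of $h=Q(b)\in(0,\infty)$,
$$Q(b)-\Psi_n(b)=\min_{a\ge0}\left\{\tau a+\frac2\pi\int_0^{\pi/2}\Big(h-Q\Big(\frac a{\sin\theta}\Big)\Big)_+d\theta\right\}.\tag{A.1}$$
The right hand side is 1-Lipschitz in $h$. It tends to 0 as $h\to0$ and to $\infty$ as $h\to\infty$. It is strictly increasing because the minimizer satisfies $Q(a)<h$. Hence (3.2) has a unique solution $b$, which increases to infinity with $L$. In particular, $\Phi$ is non-decreasing in $L$.

For fixed $h$, the right hand side of (A.1) is non-increasing in $n$. Therefore $h=\Phi+L$ is non-decreasing in $n$. Homogeneity follows by rescaling $n,a,b$ by a common factor.

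**Step 3. Infinite dimension.** For finite $b$, the arguments above also apply to $n=\infty$, with $Q(\xi)=\frac\pi2|\xi|$. In this case
$$I'(a)=\operatorname{arcosh}\frac ba,\qquad I(a)=a\operatorname{arcosh}\frac ba+b\arcsin\frac ab .$$
Thus the maximizer is $a=b/\cosh\tau$, and
$$\Psi_\infty(b)=b\arcsin\frac{2\varepsilon}{1+\varepsilon^2}=2b\arctan\varepsilon.$$
Equation (3.2) is solved by $b_0=L/(\frac\pi2-2\arctan\varepsilon)$, and $\Phi(\infty,L)=\kappa L$. By monotonicity, $\Phi(n,L)\le\kappa L$.

For fixed $b$, the integrand in (A.1) is the integral of $Q'$ over $(\min\{a/\sin\theta,b\},b)$, which is largest for $n=\infty$. For finite $n$, the solution of (3.2) therefore satisfies $b\ge b_0$. Since $\arctan(n/s)\ge\frac\pi2-\frac sn$,
$$\Phi(n,L)\ge\Psi_n(b_0)\ge\Psi_\infty(b_0)-\frac{b_0^2}{2n}\ge\kappa L-\frac{CL^2}n.$$
Finally, for $L'\le L$,
$$\Phi(n,L')\ge\Phi\Big(\frac{nL'}L,L'\Big)=\frac{L'}L\,\Phi(n,L)\ge\Phi(n,L)-\kappa(L-L').$$
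This proves (1).

**Step 4. Exact fitting.** We have
$$\frac2\pi\int_0^\infty\arctan\frac t{\cosh u}\,du=\operatorname{arsinh}t,$$
since both sides vanish at $t=0$ and have derivative $(1+t^2)^{-1/2}$. For $b=\infty$ it follows that
$$I'(a)=\operatorname{arsinh}\frac na,\qquad I(a)=a\operatorname{arsinh}\frac na+n\operatorname{arsinh}\frac an .$$
The maximizer is $a=n/\sinh\tau$, and
$$\Psi_n(\infty)=n\operatorname{arsinh}\frac1{\sinh\tau}=n\log\frac{1+\varepsilon}{1-\varepsilon}.$$
By monotone convergence, $\Psi_n(b)\to\Psi_n(\infty)$ as $b\to\infty$. This proves (2).

**Step 5. The remaining bounds.** Steps 1 and 4 give $a\le n/\sinh\tau$, and (A.1) gives $\tau a\le L$. For $0<s<b$ we have $sQ'(s)\le n$. By concavity, we also have $sQ'(s)\le Q(b)\le(1+\kappa)L$. This proves (3). ∎

### Proof of Lemma 4.2

Since $\nu_1^2$ has the Beta$(\frac12,n)$ distribution,
$$M(s)=d^s\,\frac{\Gamma(d/2)\,\Gamma(s+1/2)}{\sqrt\pi\;\Gamma(s+d/2)}.$$
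This proves the first assertion. By Stirling's formula, $c\le M(\alpha)\le C$ for $\alpha\in[-3/8,A]$, uniformly in $d$.

Put $\ell(t)=\frac12\log(1+\xi^2/t^2)$ and $\gamma=\alpha+1/2$. Differentiation in $\xi$ shows that $Q(\xi)=\int_0^n\ell(t)\,dt$. The product formula for the Gamma function gives
$$\log\left|\frac{\Gamma(t)}{\Gamma(t+i\xi)}\right|=\sum_{j\ge0}\ell(t+j)\qquad(t>0).$$
Since $\ell$ is non-increasing, this sum exceeds $\int_t^\infty\ell$ by an amount between 0 and $\ell(t)$. Applying this for $t=\gamma$ and $t=\gamma+n$, we find that
$$\left|\log\frac{|M(\alpha+i\xi)|}{M(\alpha)}+\int_\gamma^{\gamma+n}\ell\right|\le\ell(\gamma),\qquad0\le Q(\xi)-\int_\gamma^{\gamma+n}\ell\le\int_0^\gamma\ell .$$
As $1/8\le\gamma\le A+1$, both error terms are at most $C\log(2+\xi^2)$. ∎

### Proof of Lemma 4.3

We use two classical facts.

* **Poisson inequality** [Boa54, Section 6.5]. If $h$ is entire of exponential type at most $\tau$ and polynomially bounded on the imaginary axis, then for $t>0$,
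$$\log|h(t)|\le\tau t+\frac1\pi\int_{\mathbb R}\frac{t\,\log|h(is)|}{t^2+s^2}\,ds.$$
* **Hadamard representation** [HK76, Chapter 4]. Let $U$ be even and subharmonic on $\mathbb C$ with $U(z)\le O(1+|z|)$. Assume that its Riesz measure is supported in $\mathbb R\setminus(-a,a)$ for some $a>0$. Then the mass $N(t)$ of $[0,t]$ is $O(t)$, and
$$U(z)=U(0)+\int_0^\infty\log\Big|1-\frac{z^2}{t^2}\Big|\,dN(t).$$

**Step 1. A harmonic function.** Let $a$ be as in Lemma 4.1(3), and set
$$v(s)=Q_b\big(\sqrt{a^2+s^2}\big),\qquad\beta(s)=\frac{Q_b'(\sqrt{a^2+s^2})}{\sqrt{a^2+s^2}}.$$
Then $v'(s)=s\beta(s)$, and $\beta$ is non-negative and non-increasing on $[0,\infty)$. The substitution $s=a\sinh u$ shows that $\frac2\pi\int_0^\infty\beta=\tau$. For $\operatorname{Re}\zeta>0$, define
$$\mathcal H(\zeta)=\tau\zeta-\frac2\pi\int_0^\infty\frac{\zeta\,v(s)}{\zeta^2+s^2}\,ds,\qquad H=\operatorname{Re}\mathcal H.$$
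Thus $H$ is $\tau\operatorname{Re}\zeta$ minus the Poisson integral of $v$. It extends continuously to the imaginary axis with $H(is)=-v(s)$, and $H\le\tau\operatorname{Re}\zeta$.

For $t>0$, the substitution $s=t\cot\theta$ gives
$$H(t)=\tau t-\frac2\pi\int_0^{\pi/2}v(t\cot\theta)\,d\theta.$$
In particular, $H(a)=-\Phi$ by (3.1). Differentiating this formula, using $\frac2\pi\int_0^\infty\beta=\tau$, and continuing analytically, we obtain
$$\mathcal H'(\zeta)=\frac2\pi\int_0^\infty\frac{\zeta^2\beta(s)}{\zeta^2+s^2}\,ds.\tag{A.2}$$
Hence
$$0\le H'(t)\le\min\{\tau,\ \beta(0)\,t\}\qquad(t>0).\tag{A.3}$$

**Step 2. Proof of (1).** Since $E$ is even, $h(\zeta)=E(\sqrt{a^2-\zeta^2})$ is entire of type at most $\tau$. It satisfies $|h(is)|\le(1+a^2+s^2)^Ke^{-v(s)}$. The Poisson inequality gives
$$\log|h(t)|\le H(t)+2K\log\big(t+\sqrt{1+a^2}\big).$$
Take $t=\sqrt{a^2+\eta^2}\in[a,a+K]$, so that $h(t)=E(i\eta)$. By (A.3), $H(t)\le-\Phi+\tau K$. Since $a\le Ck$, this proves (1).

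**Step 3. A subharmonic function.** We claim that $\operatorname{Re}\mathcal H'\ge0$. The function $\beta$ is a positive superposition of indicator functions of intervals $(0,t)$. By (A.2), it therefore suffices to consider
$$\int_0^t\frac{\zeta^2}{\zeta^2+s^2}\,ds=\zeta\arctan\frac t\zeta .$$
Both factors on the right have positive real part, and their imaginary parts have opposite signs or vanish. So the product has positive real part, which proves the claim.

Thus $H$ is non-decreasing in $\operatorname{Re}\zeta$. For $\eta>0$, the function $H(\eta+|\operatorname{Re}\zeta|+i\operatorname{Im}\zeta)$ is harmonic off the imaginary axis. Near the axis it is the maximum of the two harmonic functions $H(\eta\pm\operatorname{Re}\zeta+i\operatorname{Im}\zeta)$, so it is subharmonic on $\mathbb C$. Letting $\eta\to0$, we see that the reflection of $H$ across the imaginary axis is a continuous, even, subharmonic function on $\mathbb C$.

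Define $U(z)=H(\sqrt{a^2-z^2})$, which does not depend on the choice of square root. This function is even and continuous. It is subharmonic away from $\pm a$, hence everywhere, and it is harmonic off $\mathbb R\setminus(-a,a)$. Moreover,
$$U(0)=-\Phi,\qquad U(z)\le\tau(a+|\operatorname{Im}z|),\qquad U\le-Q_b\ \text{ on }\mathbb R.\tag{A.4}$$
The second property follows from $|\operatorname{Re}\sqrt{a^2-z^2}|\le a+|\operatorname{Im}z|$. The third is an equality for $|\xi|\ge a$. For $|\xi|<a$, we use (A.3) and the concavity of $Q$ on $[0,\infty)$:
$$U(\xi)\le-Q(a)+\frac{Q'(a)}{2a}(a^2-\xi^2)\le-Q(a)+Q'(a)(a-|\xi|)\le-Q(\xi).$$

In the upper half-plane, $U-\tau\operatorname{Im}z$ is harmonic and bounded above, so it lies below the Poisson integral of its boundary values. By concavity, $Q_b(\xi)\le Q_b(\xi+s)+Q_b(s)$. Therefore
$$U(\xi+i)+Q_b(\xi)\le\tau+\frac1\pi\int_{\mathbb R}\frac{Q_b(s)}{1+s^2}\,ds=\tau+\frac2\pi\int_0^\infty Q_b'(s)\arctan\frac1s\,ds\le C\log k.\tag{A.5}$$
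In the last step we split the integral at $s=1$ and $s=k$ and used Lemma 4.1(3).

**Step 4. Rounding the Riesz measure.** Let $N$ be as in the Hadamard representation of $U$. Let $t_1\le t_2\le\dots$ be the positive numbers with counting function $\lfloor N\rfloor$, and set
$$E_0(z)=\prod_j\Big(1-\frac{z^2}{t_j^2}\Big).$$
Fix $z\notin\mathbb R$ and let $\phi(t)=\log|1-z^2/t^2|$. Since $e^{2\phi}$ is a convex quadratic in $t^{-2}$, the function $\phi$ first decreases and then possibly increases, with limit 0 at infinity. One of the factors $|1\pm z/t|$ is at least 1, and both are at least $|\operatorname{Im}z|/|z|$. Integrating by parts, we conclude that
$$\log|E_0(z)|-U(z)-\Phi=\int_0^\infty(N-\lfloor N\rfloor)\,\phi'\,dt\le\int_0^\infty(\phi')_+\,dt=-\inf\phi\le\log\frac{|z|}{|\operatorname{Im}z|}.$$
Since $|E_0(z)|\le E_0(i|z|)$, this estimate and (A.4) show that $E_0$ has type at most $\tau$.

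The zeros of $E_0$ are real, so $|E_0(\xi+i\eta)|$ is non-decreasing in $|\eta|$. By (A.5),
$$|E_0(\xi+i\eta)|\le|E_0(\xi+i)|\le k^C(1+\xi^2)^{1/2}e^{\Phi-Q_b(\xi)}\qquad(|\eta|\le1).$$

**Step 5. Proof of (2).** Let $\lambda=1-1/k$ and $J=2K+1$, and set
$$E(z)=E_0(\lambda z)\,\operatorname{sinc}^J\Big(\frac{\tau z}{Jk}\Big).$$
This function is even, real on $\mathbb R$ and of type at most $\tau$, and $E(0)=1$. For $|\eta|\le1$, the second factor is bounded in modulus by $(Ck)^J(1+\xi^2)^{-J/2}$. Finally, Lemma 4.1(3) gives
$$Q_b(\xi)-Q_b(\lambda\xi)\le Ck\log(1/\lambda)\le C.$$
Together with Step 4, this proves (2). ∎

### Proof of Lemma 4.4

We may assume that $I:=\int_1^\infty\overline{f^2}(r)\,r^{-A}dr$ is finite. Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, and put $X_T=TZ/\sqrt d$ for $T>0$.

**Step 1. Trace and rank.** We claim that
$$\mathbb E\,g(TZ_1)^2\le m\,\mathbb E f(X_T)^2.\tag{A.6}$$
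Expand $g_j(Tt)=\sum_lc_{jl}h_l(t)$ in the orthonormal Hermite polynomials. For unit vectors $\theta,\theta'$, the expectation $\mathbb E\,h_l(\theta^TZ)h_{l'}(\theta'^TZ)$ equals $(\theta^T\theta')^l$ if $l=l'$ and vanishes otherwise. Hence
$$\mathbb Ef(X_T)^2=\sum_{l\ge0}\Big\|\sum_jc_{jl}\,\theta_j^{\otimes l}\Big\|^2,\qquad\mathbb E\,g(TZ_1)^2=\sum_{l\text{ even}}\Big(\sum_jc_{jl}\Big)^2.$$
For even $l$, view $\sum_jc_{jl}\theta_j^{\otimes l}$ as the symmetric matrix $\sum_jc_{jl}\,\theta_j^{\otimes l/2}(\theta_j^{\otimes l/2})^T$. It has rank at most $m$ and trace $\sum_jc_{jl}$. By the Cauchy–Schwarz inequality for its non-zero eigenvalues, the squared trace is at most $m$ times the squared Frobenius norm. Summing over even $l$ proves (A.6).

**Step 2. The network inside the unit ball.** Set $N=d+A$, so that $N\le A(d-1)$, and let $R=2eA\,m^{1/(d-1)}$. We claim that
$$\frac1{\omega_d}\int_{B_1}f^2\,dx\le(4R)^NI.\tag{A.7}$$
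Let $\phi(x)=\operatorname{sinc}^N(|x|/R)$ and $u=f\phi$. Since $\phi^2\le\min\{1,(R/|x|)^{2N}\}\le(R/|x|)^{N-1}$,
$$\int_{|x|\ge1}u^2\,dx\le d\,\omega_dR^{N-1}I.\tag{A.8}$$
As $f$ is locally bounded, $u\in L^2(\mathbb R^d)$.

By the Paley–Wiener–Schwartz theorem, $\hat\phi$ is supported in the closed ball of radius $\rho=N/R$. The $j$-th term of (2.3) is a tempered distribution with spectrum in the line $\mathbb R\theta_j$. Thus $\hat u$ is supported in the union of the tubes of radius $\rho$ around these $m$ lines. Partitioning this union, we write $u=\sum_ju_j$, where the $u_j$ are orthogonal in $L^2(\mathbb R^d)$ and $\hat u_j$ is supported in the $j$-th tube.

Use coordinates $x=t\theta_j+x'$ with $x'\perp\theta_j$. For almost every $t$, the function $u_j(t,\cdot)$ has spectrum in a $(d-1)$-dimensional ball of radius $\rho$. By Fourier inversion and the Cauchy–Schwarz inequality,
$$\sup_{x'}|u_j(t,x')|^2\le\omega_{d-1}\Big(\frac\rho{2\pi}\Big)^{d-1}\|u_j(t,\cdot)\|_{L^2}^2.$$
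Integration over $|x'|\le1$ and $t\in\mathbb R$ gives
$$\|u_j\|^2_{L^2(B_1)}\le\Big(\frac{e\rho}{d-1}\Big)^{d-1}\|u_j\|^2_{L^2(\mathbb R^d)}\le\frac1{2m}\|u_j\|^2_{L^2(\mathbb R^d)}.$$
Consequently
$$\|u\|^2_{L^2(B_1)}\le m\sum_j\|u_j\|^2_{L^2(B_1)}\le\frac12\|u\|^2_{L^2(\mathbb R^d)},$$
that is, $\int_{B_1}u^2\le\int_{|x|\ge1}u^2$. Since $\phi^2\ge2^{-N}$ on $B_1$ and $d\le2^N$, the claim (A.7) follows from (A.8).

**Step 3. Averaging over scales.** Let $T_0=\sqrt e\,(4R)^A$. The density of $X_T$ is at most $(d/(2\pi T^2))^{d/2}$. For $T\ge T_0$, (A.7) therefore yields
$$\mathbb E\big[f(X_T)^2\,1_{|X_T|<1}\big]\le\Big(\frac{\sqrt e}T\Big)^d(4R)^NI\le I.$$
For the exterior, the substitution $r=T|Z|/\sqrt d$ shows that
$$\int_0^\infty\mathbb E\big[f(X_T)^2\,1_{|X_T|\ge1}\big]\,T^{-A}\,dT=\mathbb E\Big(\frac{|Z|}{\sqrt d}\Big)^{A-1}I\le CI.$$
We integrate (A.6) against $T^{-A}dT$ over $[T_0,\infty)$ and obtain
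$$CmI\ge\int_0^\infty g(t)^2\int_{T_0}^\infty e^{-t^2/(2T^2)}\,T^{-A-1}\,dT\,dt\ge c\int_0^\infty\frac{g(t)^2}{(T_0+t)^A}\,dt\ge c\,T_0^{-A}\|g\|_A^2.$$
Since $T_0^A\le Cm^{A^2/(d-1)}$, the lemma follows. ∎
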